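\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hh}{\widehat{\B{H}}}
\newcommand{\Gh}{\widehat{\B{\Gamma}}}
\newcommand{\iact}{\operatorname{IACT}}

\title{What the Acceptance Rate Certifies\\ for Low Rank Independence Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low rank independence samplers draw from the Gaussian conditional posterior of a linear inverse problem, and their rank is chosen by monitoring the acceptance rate $\bar a$. A high acceptance rate, however, is compatible with an arbitrarily small spectral gap. We determine what it does guarantee, uniformly in the dimension, the spectrum and the data. If the approximate Hessian lies below the true one, the worst case is the one-dimensional sampler with proposal $\cN(-s,1)$, target $\cN(0,1)$ and the same acceptance rate. No linear functional of the unknown is more autocorrelated than that chain, at any lag. Consequently each has integrated autocorrelation time at most $2\bar a^{-4}-1$, and the exponent $4$ is optimal. The underlying comparison holds for every Gaussian proposal with a log-concave weight, and it gives confidence bounds for $\bar a$ that do not presuppose convergence. For the two-pass randomized SVD the answer is different. Convergence is in general only polynomial, the worst exponent is $\bar a/(2-2\bar a)$, and the threshold for guaranteeing finite autocorrelation times is an acceptance rate of $2/3$.
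\end{abstract}

\section{Introduction}

Uncertainty quantification for linear inverse problems requires many draws from Gaussian distributions of very high dimension. When the problem is ill-posed, the data inform relatively few directions, and the covariance is close to a low-rank update of the prior covariance. Brown, Saibaba and Vall\'elian \cite{BSV} use this approximation as a Metropolis--Hastings proposal, obtaining the low rank independence sampler (LRIS). Buser and Chung \cite{BC} develop a Krylov subspace version. In \cite{BSV} the rank is increased until the acceptance rate is high, and a rate of $98\%$ is reported for image deblurring. We ask what such a number guarantees about the samples.

For a general independence sampler it guarantees very little, because a small part of the target may be almost inaccessible to the proposal. Convergence theory therefore uses other properties of the weight $W$, the ratio of the target density to the proposal density. The exact geometric rate is $1-1/\sup W$ \cite{Liu,ST,Wang}, and there is no geometric rate when $W$ is unbounded \cite{MT}. Subgeometric bounds follow from moments or tails of $W$ \cite{ALPW,DJKW}, and mixing bounds from R\'enyi divergences \cite{LC}. Among recent studies of diagnostics, \cite{Hu} certifies spectral gaps for chains restricted to a subset of the state space, and \cite{ABrown} examines the unreliability of diagnostics in high dimensions. The guarantee in \cite{BSV} uses $\sup W$, which depends on the discarded eigenvalues and can be arbitrarily large at any acceptance rate below one.

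We show that for the LRIS the acceptance rate suffices, and we find the best bounds it allows. The main result is a comparison with a sampler on the real line whose proposal is a shift of its target. At equal acceptance rates, this sampler has the longest runs of rejections, the largest autocorrelations of linear functionals, and the most misleading acceptance rate during burn-in. The comparison covers the truncated eigendecomposition and the single-pass randomized approximation of \cite{BSV}. It fails for the two-pass approximation, for which we find the exact worst-case polynomial exponent.

The shifted sampler has log-normal weights. These are a familiar \emph{model}, motivated by the central limit theorem, in the tuning of pseudo-marginal algorithms \cite{PSGK,DPDK} and in lattice field theory \cite{CQALZ}. Its acceptance rate and rejection probabilities are known from that work. Our contribution is that this model is the exact worst case, in every dimension, for Gaussian proposals with log-concave weights. Andrieu and Vihola \cite{AV} compare samplers whose weights are in convex order, but distinct weight distributions with equal acceptance rates are never so ordered. Gopi, Lee and Liu \cite{GLL} compare Lipschitz perturbations of strongly log-concave measures with a Gaussian shift, whereas our log-weights are not Lipschitz. Our first step, a reduction to one dimension by Ehrhard's inequality \cite{Ehrhard}, is the standard device behind the deviation inequality of Paouris and Valettas \cite{PV}.

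Section~\ref{s:problem} describes the inverse problem and separates two kinds of low-rank approximation. Section~\ref{s:main} states the results, and Section~\ref{s:ill} gives examples that establish their sharpness. Section~\ref{s:disc} discusses their scope. The remaining proofs are collected in the Appendix.

\section{The Inverse Problem and Its Low-Rank Proposals}\label{s:problem}

We use the model of \cite{BSV}. The data are $\B b=\B{Ax}+\B\epsilon$, where $\B\epsilon\sim\cN(\B 0,\mu^{-1}\B I)$, and the prior on $\B x\in\R^n$ is $\cN(\B 0,(\sigma\B L^\top\B L)^{-1})$ with $\B L$ invertible. Let $\B H=\B L^{-\top}\B A^\top\B A\B L^{-1}$ be the prior-preconditioned Hessian. Given the precisions $\mu$ and $\sigma$, the target is
\[
h=\cN(\mu\B\Gamma\B A^\top\B b,\B\Gamma),\qquad \B\Gamma^{-1}=\B L^\top(\mu\B H+\sigma\B I)\B L .
\]
Replacing $\B H$ by a low-rank matrix $\Hh\succeq\B 0$ gives a covariance $\Gh$ and the proposal $g=\cN(\mu\Gh\B A^\top\B b,\Gh)$. The weight is
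\begin{equation}\label{e:weight}
W(\B x):=\frac{h(\B x)}{g(\B x)}\ \propto\ w(\B x):=\exp\Big(-\frac\mu2(\B{Lx})^\top(\B H-\Hh)\B{Lx}\Big).
\end{equation}
We use one symbol for a distribution and its density. As in the theorems of \cite{BSV}, the precisions are held fixed. The only exception is Proposition~\ref{p:gibbs}.

Call $\Hh$ an \emph{underestimate} if $\Hh\preceq\B H$. By \eqref{e:weight}, this means that $\log W$ is concave. A truncated eigendecomposition is an underestimate. So is the single-pass randomized approximation of \cite[Section 3.4]{BSV}. Indeed, with $\B Y=\B{H\Omega}=\B{QR}$ of full column rank, that approximation is
\[
\B Q(\B\Omega^\top\B Q)^{-1}(\B\Omega^\top\B Y)(\B Q^\top\B\Omega)^{-1}\B Q^\top
=\B Y(\B\Omega^\top\B Y)^{-1}\B Y^\top=\B H^{1/2}\B\Pi\B H^{1/2},
\]
where $\B\Pi$ is the orthogonal projector onto the range of $\B H^{1/2}\B\Omega$. This is the Nystr\"om approximation \cite{HMT}.

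Call $\Hh$ a \emph{compression} if $\Hh=\B{PHP}$ for an orthogonal projector $\B P$. The two-pass randomized SVD \cite[Algorithm 2]{BSV} is a compression with $\B P=\B{QQ}^\top$. The Golub--Kahan approximation of \cite{BC} is also a compression.

\section{Guarantees from the Acceptance Rate}\label{s:main}

\subsection{Independence Sampling and the Shift Sampler}

Let $K$ be the transition kernel of an independence sampler with target $h$, proposal $g$ and weight $W=h/g$. Define
\[
a(\B x)=\int\min\Big\{1,\frac{W(\B z)}{W(\B x)}\Big\}g(\B z)\,d\B z,\qquad
\bar a=\E_h[a],\qquad \rho_t=\E_h[(1-a)^t].
\]
Thus $\bar a$ is the stationary acceptance rate, and $\rho_t$ is the probability that the stationary chain rejects $t$ given consecutive proposals. For nonconstant $f\in L^2(h)$, let $r_t(f)$ be the stationary autocorrelation at lag $t$. The integrated autocorrelation time is $\iact(f)=1+2\sum_{t\ge1}r_t(f)$.

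Some structure is needed if $\bar a$ is to control these quantities. For example, let $h=(1-\varepsilon)g+\varepsilon g(\cdot\mid D)$ and let $g(D)\to0$. Then $\bar a\ge(1-\varepsilon)^2$, but $\liminf\rho_t\ge\varepsilon$ for every $t$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $Y\sim\cN(0,1)$, and
\[
M(y)=\frac{\Phi(y)}{\varphi(y)}=\int_0^\infty e^{yv-v^2/2}\,dv,\qquad
\omega(y)=\frac{M'(y)}{M(y)}=y+\frac{\varphi(y)}{\Phi(y)} .
\]
For $s>0$, the \emph{shift sampler} has target $\cN(0,1)$ and proposal $\cN(-s,1)$. Its weight is $e^{sy+s^2/2}$. Its acceptance probability and acceptance rate are
\begin{equation}\label{e:shift}
a_s(y)=\Phi(-y-s)+\varphi(y+s)M(y),\qquad \E[a_s(Y)]=2\Phi(-s/\sqrt2).
\end{equation}
Write $\rho_t(s)=\E[(1-a_s(Y))^t]$. To any sampler with $\bar a<1$ we assign the \emph{matched shift}
\begin{equation}\label{e:match}
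s=-\sqrt2\,\Phi^{-1}(\bar a/2),
\end{equation}
so that the two samplers have the same acceptance rate. If $W$ is constant the draws are independent, and we set $s=0$.

\subsection{Analysis of Underestimates}

Our first result does not require a Gaussian target. We say that a sampler has a \emph{log-concave weight} if $g$ is a nondegenerate Gaussian distribution on $\R^n$ and $\log W$ is finite, concave and nonconstant. This includes the LRIS with any underestimate $\Hh\ne\B H$. It also includes proposing from a Gaussian prior under a positive log-concave likelihood.

\begin{theorem}\label{t:order}
Suppose the sampler has a log-concave weight, and let $s$ be the matched shift. Then
\[
\E_h[F(a)]\le\E[F(a_s(Y))]
\]
for every continuous convex $F:[0,1]\to\R$. In particular, $(1-\bar a)^t\le\rho_t\le\rho_t(s)$ for all $t\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:proofs}.\end{proof}

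In imaging, the quantities of most interest are pixel values and other linear functionals. For these we can bound the whole autocorrelation function.

\begin{theorem}\label{t:linear}
Suppose the sampler has a log-concave weight and a Gaussian target, and let $s$ be the matched shift. For every nonzero linear functional $f$ and every $t\ge1$,
\begin{equation}\label{e:acf}
0\le r_t(f)\le\E\big[\omega(Y)^2(1-a_s(Y))^t\big].
\end{equation}
The right side is the lag-$t$ autocorrelation of the state of the shift sampler. Consequently,
\begin{equation}\label{e:iact}
\iact(f)\ \le\ 2\,\E\Big[\frac{\omega(Y)^2}{a_s(Y)}\Big]-1\ \le\ \frac{2}{\bar a^4}-1 .
\end{equation}
The middle term equals $\bar a^{-4+o(1)}$ as $\bar a\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:proofs}.\end{proof}

Acceptance rates of $98\%$ and $90\%$ therefore imply autocorrelation times of at most $1.17$ and $2.05$ for every pixel, whatever the discarded eigenvalues are. Since $a_s$ decreases in $s$, the upper bounds on $\rho_t$, $r_t$ and $\iact$ remain valid if $\bar a$ is replaced by a lower bound. Section~\ref{ss:one} shows that the bounds given by the shift sampler cannot be improved, even for truncated eigendecompositions.

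\paragraph{Convergence and the Gibbs sampler.}
The acceptance rate also controls burn-in, nonlinear functionals, and the efficiency of importance sampling. Here $\|\cdot\|_{TV}$ is the largest difference between probabilities of an event.

\begin{prop}\label{p:conv}
Under the assumptions of Theorem~\ref{t:order}, the following hold for all $t\ge1$.
\begin{enumerate}
\item[(a)] For every $y\ge0$, \ $\|gK^{t-1}-h\|_{TV}\le\rho_t(s)\le\Phi(-y)+\big(1-e^{-s(y+0.4+s/2)}\big)^t$.
\item[(b)] If $\E_hf=0$, $\E_hf^2=1$ and $p>2$, then $0\le r_t(f)\le2\|f\|_{L^p(h)}^2\,\rho_t(s)^{1-2/p}$.
\item[(c)] $\E_g[W^2]\le\bar a^{-4}$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:proofs}.\end{proof}

Part (a) gives $\rho_t(s)\le\exp\{-(1+o(1))(\log t)^2/(2s^2)\}$, which decays faster than any power of $t$. It is also useful for small $t$. If $\bar a\ge0.98$, then $s<0.036$, and the choice $y=5$ shows that nine proposals produce a draw within $10^{-6}$ of the target. For a truncated eigendecomposition, part (c) reads $N_1^2/N_2\le\bar a^{-4}$, where $N_j=1/\E_g[w^j]$ are the constants of \cite{BSV}.

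When the precisions are unknown, a few LRIS steps per sweep reproduce the exact block Gibbs sampler.

\begin{prop}\label{p:gibbs}
Let $\Hh$ be an underestimate and suppose the joint posterior of $(\B x,\mu,\sigma)$ is proper. Consider the block Gibbs sampler, and the sampler that replaces each exact draw of $\B x$ by $t$ LRIS steps. Start both from the posterior. The laws of their first $R$ sweeps differ in total variation by at most
\[
2R\;\E\big[\rho_t(s(\mu,\sigma))\mid\B b\big],
\]
where $s(\mu,\sigma)$ is the matched shift at the given precisions.
\end{prop}
\begin{proof}See Appendix~\ref{a:proofs}.\end{proof}

\subsection{Estimating the Acceptance Rate}

The rate $\bar a$ is an average under the target, so using it to certify convergence may appear circular. The next result removes this difficulty. Let $\bar a_t$ be the probability that step $t$ is accepted when the chain starts from a draw from $g$. Let $\bar a_t(s)$ be the same probability for the shift sampler.

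\begin{theorem}\label{t:cold}
Under the assumptions of Theorem~\ref{t:order}, $\bar a\le\bar a_t\le\bar a_t(s)$ for all $t\ge1$. In particular,
\begin{equation}\label{e:first}
\bar a_1\le\bar a_1(s)=\tfrac12+e^{s^2}\Phi(-\sqrt2\,s).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{a:proofs}.\end{proof}

The right side of \eqref{e:first} equals $\frac12+\varphi(0)M(-\sqrt2s)$, so it decreases strictly from $1$ to $\frac12$ and can be inverted. Draw $J$ independent pairs $(\B z_i,\B z_i')$ from $g\otimes g$, and solve
\[
\bar a_1(\hat s)=\frac1J\sum_{i=1}^J\min\Big\{1,\frac{w(\B z_i')}{w(\B z_i)}\Big\}-\sqrt{\frac{\log(1/\delta)}{2J}} ,
\]
with $\hat s=\infty$ if the right side is at most $\frac12$. By Hoeffding's inequality and \eqref{e:first}, $s\le\hat s$ with probability at least $1-\delta$. On that event, all the bounds of Theorem~\ref{t:linear} and Proposition~\ref{p:conv} hold with $\hat s$ in place of $s$ and $2\Phi(-\hat s/\sqrt2)$ in place of $\bar a$. For the LRIS this costs $2J$ products with $\B A$, and the discarded eigenvalues are not needed.

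\subsection{Analysis of Compressions}

If $\B P$ commutes with $\B H$, then $\B{PHP}$ is an underestimate. For the two-pass randomized SVD this has probability zero, provided $\B\Omega$ has fewer columns than the rank of $\B H$ and $\B H$ has two distinct nonzero eigenvalues. The reason is that commutation means $\operatorname{rank}[\B Y,\B{HY}]=\operatorname{rank}\B Y$, which is then a nontrivial polynomial condition on $\B\Omega$. Let $\kappa$ denote the largest eigenvalue of $\Gh^{-1}\B\Gamma$.

\begin{theorem}\label{t:comp}
Consider the LRIS with a compression $\Hh=\B{PHP}$, and let $0<a_0<1$.
\begin{enumerate}
\item[(a)] If $\B{PH}\ne\B{HP}$, then $\kappa>1$, the weight is unbounded, and
\[
\rho_t=t^{-1/(\kappa-1)+o(1)},\qquad\text{where}\qquad\frac1{\kappa-1}\ge\frac{\bar a}{2-2\bar a}.
\]
\item[(b)] If $\bar a\ge a_0$ and $0<\gamma<a_0/(2-2a_0)$, then $\|gK^{t-1}-h\|_{TV}\le\rho_t\le Ct^{-\gamma}$, where $C$ depends only on $a_0$ and $\gamma$. If $\bar a\ge a_0>2/3$, the autocorrelation times of all linear functionals are bounded by a constant depending only on $a_0$.
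\item[(c)] If $\gamma>a_0/(2-2a_0)$, there is a problem with $\bar a>a_0$ and a linear functional $f$ such that $t^\gamma r_t(f)=t^\gamma\rho_t\to\infty$. In particular, $\iact(f)=\infty$ is possible for every $a_0<2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:proofs} for (a) and (b), and Section~\ref{ss:two} for (c).\end{proof}

By (a) and \cite{MT}, a noncommuting compression never gives a geometrically ergodic sampler. Hence the uniform ergodicity established in \cite{BSV} for exact eigenpairs extends to the single-pass approximation, but in general not to the two-pass or Golub--Kahan approximations. The inequality $w\le1$, used in the proof of \cite[Theorem 2]{BSV}, also fails for noncommuting compressions. Part (b) shows that little is lost when acceptance is high. At $98\%$, every exponent below $24.5$ is guaranteed.

\section{Illustrations}\label{s:ill}

The examples below are analytic. In each of them $\B L=\B I$ and $\mu=\sigma=1$.

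\subsection{One Discarded Eigenvalue}\label{ss:one}

Let $n=k+1$, $\B A=\operatorname{diag}(1,\dots,1,\varepsilon)$ with $0<\varepsilon<1$, and $\B b=-s\varepsilon^{-3}\B e_n$. Retain $k$ eigenpairs. The weight depends only on $x_n$, which is itself an independence sampler. After a translation, its target and proposal are
\[
\cN\big(0,(1+\varepsilon^2)^{-1}\big)\qquad\text{and}\qquad\cN\big(-s(1+\varepsilon^2)^{-1},1\big).
\]
Each of $\bar a$, $\bar a_t$, $\rho_t$ and $r_t(x_n)$ is an integral over the initial state and finitely many proposals. By dominated convergence, each tends to its value for the shift sampler as $\varepsilon\to0$.

Now let $s$ increase to the shift matched to a given rate $a_0$. It follows that $\rho_t(s)$ and the right side of \eqref{e:acf} are the exact suprema over all rank-$k$ truncations with $\bar a\ge a_0$. By Fatou's lemma, so is the middle term of \eqref{e:iact}. In particular, no bound $\iact(f)\le C\bar a^{-q}$ holds with $q<4$.

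\subsection{Many Small Discarded Eigenvalues}

Let $\B b=\B 0$ and discard $d$ eigenvalues, all equal to $\lambda$. Then $\sup W=N_1=(1+\lambda)^{d/2}$. Pinsker's inequality gives
\[
1-\bar a=\|h\otimes g-g\otimes h\|_{TV}\le\Big(\frac{d\lambda^2}{4(1+\lambda)}\Big)^{1/2}.
\]
Taking $\lambda=d^{-3/4}$, we have $\bar a\to1$ while the spectral gap $1/N_1$ tends to zero. Thus no acceptance rate below one implies a uniform geometric rate. For a numerical instance, let $d=10^6$ and $\lambda=5\times10^{-5}$. The spectral gap bounds autocorrelation times by $2N_1-1>10^{11}$. Since $\bar a\ge0.975$, Theorem~\ref{t:linear} bounds those of all linear functionals by $1.22$.

\subsection{A Two-Pass Approximation at the Threshold}\label{ss:two}

Let $\gamma>a_0/(2-2a_0)$. Choose $\kappa_1$ with $1+1/\gamma<\kappa_1<2/a_0-1$, and put $\beta=\kappa_1^{1/2}-\kappa_1^{-1/2}$. For any $k\ge1$ and $\tau>0$, take $n=k+2$, $\B b=\B 0$ and $\B A=\B H^{1/2}$, where
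\[
\B H=\begin{pmatrix}\tau&\beta\sqrt\tau\\ \beta\sqrt\tau&\beta^2+1/\tau\end{pmatrix}\oplus\B I_{k-1}\oplus 0 .
\]
Choose $\B\Omega$ so that $\B{H\Omega}=[\B e_1,\B e_3,\dots,\B e_{k+1}]$. As $\tau\to\infty$,
\[
\Gh^{1/2}\B\Gamma^{-1}\Gh^{1/2}\to\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix}\oplus\B I_k ,
\]
and the displayed block has eigenvalues $\kappa_1^{\pm1}$. The limiting sampler is equivalent to one with $g=\cN(\B 0,\B I_2)$ and $h=\cN(\B 0,\operatorname{diag}(\kappa_1,1/\kappa_1))$, whose weight increases with $x_1^2-\kappa_1x_2^2$. For independent $\B x\sim h$ and $\B z\sim g$, its acceptance rate is
\[
2\Pr\{W(\B z)>W(\B x)\}=2\Pr\{z_1^2+\kappa_1x_2^2>x_1^2+\kappa_1z_2^2\}=\frac2{1+\kappa_1}>a_0,
\]
because the two sides are independent exponential variables with means $2$ and $2\kappa_1$.

Both $\bar a$ and $\kappa$ depend continuously on the matrix above. For large $\tau$ we therefore have $\bar a>a_0$ and $1/(\kappa-1)<\gamma$. The last coordinate does not affect the weight and is redrawn independently at each acceptance, so $r_t(x_n)=\rho_t$. Theorem~\ref{t:comp}(c) now follows from part (a). The same conclusions hold for all nearby $\B\Omega$, so they have positive probability under a Gaussian sketch.

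\section{Discussion}\label{s:disc}

The results justify choosing the rank of the LRIS by its acceptance rate, although that rate does not control the spectral gap. For underestimates, it gives sharp bounds on autocorrelations and can itself be bounded using proposals alone. The results also distinguish the two randomized approximations in \cite{BSV}. The single-pass version uses half as many products with $\B H$ and has the stronger worst-case guarantee at a given acceptance rate.

There are two limitations. First, the sharp bounds concern fixed precisions. Proposition~\ref{p:gibbs} compares the hierarchical sampler with block Gibbs sampling, but does not address the slow mixing of $\sigma$ that the two share. Second, Theorem~\ref{t:comp} is a worst-case statement over realized sketches, and a typical Gaussian sketch may do much better. We do not know whether an analogue of \eqref{e:acf} holds for non-Gaussian targets with log-concave weights.

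\appendix
\section{Proofs}\label{a:proofs}

We use two published inequalities.
\begin{itemize}
\item \emph{Ehrhard} \cite{Ehrhard}. If $\nu$ is a nondegenerate Gaussian measure on $\R^n$, the convex sets $C_0,C_1$ have positive measure, and $0<\theta<1$, then
\[
\Phi^{-1}\big(\nu((1-\theta)C_0+\theta C_1)\big)\ge(1-\theta)\Phi^{-1}(\nu(C_0))+\theta\,\Phi^{-1}(\nu(C_1)).
\]
\item \emph{Sampford} \cite{Sampford}. The function $1/M$ is convex on $\R$. Equivalently, $2M'^2\ge MM''$.
\end{itemize}
Note also that $M$ is an increasing bijection from $\R$ onto $(0,\infty)$, with $M'=1+yM$ and $M''=M+yM'$. As a Laplace transform, $M$ is log-convex. Hence $\omega$ is positive and increasing.

The first lemma rewrites the exact transition probabilities of Smith and Tierney \cite{ST} as a mixture of nested projections.

\begin{lemma}\label{l:mix}
Suppose $0<W<\infty$ and $W$ has essential infimum zero. For $0<c<1$, put $C_c=\{a<c\}$, $u(c)=h(a\ge c)$ and $h_c=h(\cdot\mid a\ge c)$. Let $E_c(\B x,\cdot)$ equal $\delta_{\B x}$ if $\B x\in C_c$ and $h_c$ otherwise. Let $\xi_t$ be the minimum of $t$ independent uniform variables on $(0,1)$. Then each $C_c$ has the form $\{W>\mathrm{const}\}$, and
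\begin{equation}\label{e:mix}
K^t=\E[E_{\xi_t}],\qquad gK^{t-1}=\E[h_{\xi_t}],\qquad\rho_t=\E[1-u(\xi_t)].
\end{equation}
Consequently,
\begin{equation}\label{e:tv}
\|gK^{t-1}-h\|_{TV}\le\rho_t,\qquad\int\|K^t(\B x,\cdot)-h\|_{TV}\,h(d\B x)\le2\rho_t .
\end{equation}
If $\E_hf=0$ and $\E_hf^2=1$, then
\begin{equation}\label{e:psi}
r_t(f)=\E[\Psi_f(\xi_t)],\qquad\Psi_f(c):=\int_{C_c}f^2\,dh+\frac1{u(c)}\Big(\int_{C_c}f\,dh\Big)^2,
\end{equation}
and for $p>2$,
\begin{equation}\label{e:lp}
0\le r_t(f)\le2\|f\|_{L^p(h)}^2\,\rho_t^{1-2/p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q=1/W$. The accepted moves of $K$ have density $\min\{q(\B x),q(\B z)\}$ with respect to $h(d\B z)$. Hence $a(\B x)=\alpha(q(\B x))$, where $\alpha(v)=\int_0^vh(q\ge v')\,dv'$. Since $q$ is essentially unbounded and $\E_hq=1$, the function $\alpha$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$. This gives the form of $C_c$ and shows that $u(c)>0$. Substituting $c=\alpha(v)$, we find
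\[
\int_0^{a(\B x)}\frac{dc}{u(c)}=q(\B x).
\]
Therefore $K=\int_0^1E_c\,dc$ and $g=\int_0^1h_c\,dc$. The sets $C_c$ are nested, so $E_cE_{c'}=E_{\min(c,c')}$ and $h_cE_{c'}=h_{\min(c,c')}$. This proves the first two identities in \eqref{e:mix}. The third holds because $\Pr\{\xi_t>a(\B x)\}=(1-a(\B x))^t$.

Next, $\|h_c-h\|_{TV}=1-u(c)$, and so $\int\|E_c(\B x,\cdot)-h\|_{TV}\,h(d\B x)\le2(1-u(c))$. Averaging gives \eqref{e:tv}. Also $\Psi_f(c)=\E_h[f\,E_cf]$, which gives \eqref{e:psi} and $\Psi_f\le1$. If $u(c)\ge\frac12$, the Cauchy--Schwarz and H\"older inequalities give
\[
\Psi_f(c)\le\frac1{u(c)}\int_{C_c}f^2\,dh\le2\|f\|_{L^p(h)}^2(1-u(c))^{1-2/p}.
\]
If $u(c)<\frac12$, the last expression exceeds $1$, so it again bounds $\Psi_f(c)$. Jensen's inequality yields \eqref{e:lp}.
\end{proof}

Differentiating \eqref{e:shift} gives
\[
\partial_ya_s(y)=-s\varphi(y+s)M(y),\qquad\partial_sa_s(y)=-\varphi(y+s)\big(M'(y)+sM(y)\big).
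\]
For fixed $s>0$, $a_s(y)$ decreases from $1$ to $0$ as $y$ ranges over $\R$. For fixed $y$, it does so as $s$ ranges over $(0,\infty)$. Define
\[
G(y,s)=-M(y)\,\partial_ya_s(y)=s\,\varphi(y+s)M(y)^2 .
\]

\begin{lemma}\label{l:level}
Suppose $s,s'>0$ and $a_s(y)=a_{s'}(y')$. Then $y\le y'$ if and only if $s\ge s'$, and in that case $G(y,s)\le G(y',s')$.
\end{lemma}

\begin{proof}
Each level set is a smooth curve $s=s(y)$, $y\in\R$, with $ds/dy=-sM/(M'+sM)<0$. Along this curve,
\[
\frac{d\log G}{dy}=-\frac{M}{M'+sM}-\frac{(y+s)M'}{M'+sM}+\frac{2M'}{M}
=\frac{2M'^2-MM''+sMM'}{M(M'+sM)} .
\]
This is positive by Sampford's inequality.
\end{proof}

The next lemma is the central step. It assigns a shift to each quantile of the acceptance probability, and shows that this shift does not increase toward the states that are hardest to leave.

\begin{lemma}\label{l:key}
Suppose the sampler has a log-concave weight. There is a locally Lipschitz nonincreasing function $a_*:\R\to(0,1)$ such that $a_*(Y)$ has the law of $a(\B x)$ under $h$. Define $s_*(y)>0$ by $a_{s_*(y)}(y)=a_*(y)$. Then
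\begin{equation}\label{e:diff}
-M(y)\,a_*'(y)\le G(y,s_*(y))\quad\text{for almost every }y,
\end{equation}
and $s_*$ is continuous and nonincreasing.
\end{lemma}

\begin{proof}
We argue in three steps.

\textit{1. Reduction to one dimension.} For $z\in\R$ let
\[
\ell(z)=\max\{v:\ g(\log W\ge v)\ge\Phi(-z)\}.
\]
This function is finite and nondecreasing, and $\ell(Y)$ has the law of $\log W$ under $g$. The sets $D_i=\{\log W\ge\ell(z_i)\}$, $i=0,1$, are convex. On $(1-\theta)D_0+\theta D_1$ we have $\log W\ge(1-\theta)\ell(z_0)+\theta\ell(z_1)$. By Ehrhard's inequality, this set has $g$-measure at least $\Phi(-(1-\theta)z_0-\theta z_1)$. Hence $\ell$ is concave. It is nonconstant, so $\ell(z)\to-\infty$ as $z\to-\infty$. In particular, Lemma~\ref{l:mix} applies to every log-concave weight.

Define an increasing $C^1$ change of variables between $z\in\R$ and $y\in\R$ by
\[
\Phi(y)=U(z):=\int_{-\infty}^ze^{\ell(v)}\varphi(v)\,dv .
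\]
Under $h$, the variable $\log W$ has the law of $\ell(z(Y))$. A state with log-weight $\ell(z)$ has acceptance probability
\[
a_*(y):=\E\min\{1,e^{\ell(Y)-\ell(z)}\}=\Phi(-z)+U(z)e^{-\ell(z)} .
\]
This function has the properties in the first assertion.

\textit{2. The differential inequality.} Fix $z$ at which $\ell$ is differentiable, write $\ell'=\ell'(z)$, and define $\eta$ by $M(\eta)=U(z)/(e^{\ell(z)}\varphi(z))$. Since $\ell$ lies below its tangent at $z$,
\[
M(\eta)=\int_0^\infty e^{\ell(z-v)-\ell(z)+zv-v^2/2}\,dv\le M(z-\ell').
\]
Thus $0\le\ell'\le z-\eta$. The same tangent gives
\[
\frac{1-U(z)}{e^{\ell(z)}\varphi(z)}=\int_0^\infty e^{\ell(z+v)-\ell(z)-zv-v^2/2}\,dv\le M(\ell'-z)\le M(-\eta).
\]
Dividing, we obtain $\Phi(y)/\Phi(-y)\ge M(\eta)/M(-\eta)=\Phi(\eta)/\Phi(-\eta)$. Hence $\eta\le y$. Moreover,
\[
a_*(y)=\Phi(-z)+\varphi(z)M(\eta)=a_{z-\eta}(\eta),
\]
and $z-\eta>0$ because $a_*(y)<1$. Finally, $da_*/dz=-\ell'\varphi(z)M(\eta)$ and $dz/dy=M(\eta)/M(y)$. Therefore
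\[
-M(y)\,a_*'(y)=\ell'\varphi(z)M(\eta)^2\le G(\eta,z-\eta)\le G(y,s_*(y)),
\]
where the last inequality is Lemma~\ref{l:level}. This proves \eqref{e:diff}.

\textit{3. Monotonicity.} By the implicit function theorem, $s_*$ is locally Lipschitz. Almost everywhere, $a_*'=\partial_ya_s+(\partial_sa_s)\,s_*'$, with the partial derivatives evaluated at $s=s_*(y)$. Inequality \eqref{e:diff} says that $a_*'\ge\partial_ya_s$. Since $\partial_sa_s<0$, we conclude that $s_*'\le0$.
\end{proof}

\textit{Proof of Theorem~\ref{t:order}:}
By \eqref{e:match}, $\E[a_*(Y)]=\E[a_s(Y)]$. The continuous function $s_*$ therefore cannot lie strictly on one side of $s$, so $s_*(y_0)=s$ for some $y_0\in\R$. By Lemma~\ref{l:key},
\begin{equation}\label{e:cross}
a_*\le a_s\ \text{ on }(-\infty,y_0],\qquad a_*\ge a_s\ \text{ on }[y_0,\infty).
\end{equation}
For any nondecreasing $\chi$ with $\E|\chi(Y)|<\infty$, it follows that
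\begin{equation}\label{e:chi}
\E[\chi(Y)(a_*(Y)-a_s(Y))]=\E[(\chi(Y)-\chi(y_0))(a_*(Y)-a_s(Y))]\ge0 .
\end{equation}
If $F$ is convex and continuously differentiable, then
\begin{equation}\label{e:tangent}
F(a_s)-F(a_*)\ge-F'(a_*)\,(a_*-a_s).
\end{equation}
The function $\chi=-F'(a_*)$ is bounded and nondecreasing, so \eqref{e:chi} gives the claim. Uniform approximation covers continuous convex $F$. The bounds on $\rho_t$ follow from $F(v)=(1-v)^t$ and Jensen's inequality. $\square$

\medskip
\textit{Proof of Theorem~\ref{t:linear}:}
The function $\Phi(-y)+\varphi(y)\omega(y)$ has derivative $-\varphi\omega^2$ and limits $1$ and $0$ at $-\infty$ and $+\infty$. It is therefore the tail function of a random variable $\widetilde Y$ with density $\omega^2\varphi$. We take $\widetilde Y$ independent of $Y$ and $\xi_t$.

\textit{1. Half-spaces are extremal.} After an affine change of variables and standardization of $f$, assume $h=\cN(\B 0,\B I)$ and $f(\B x)=\B e^\top\B x$ with $\|\B e\|=1$. Fix $c$ with $u(c)<1$, and write $u(c)=\Phi(y)$. The set $C=C_c$ is convex by Lemma~\ref{l:mix}. Define the smooth function $\psi$ by
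\[
\Phi(\psi(\tau))=h(C-\tau\B e)=\int_Ce^{\tau f-\tau^2/2}\,dh .
\]
Then $\psi(0)=-y$, and $\psi$ is concave by Ehrhard's inequality. Differentiating twice at zero gives
\[
\int_Cf\,dh=\varphi(y)\psi'(0),\qquad\int_C(f^2-1)\,dh=\varphi(y)\big(\psi''(0)+y\psi'(0)^2\big).
\]
Among sets of measure $\Phi(-y)$, the integral of $\pm f$ is largest on $\{\pm f>y\}$, where it equals $\varphi(y)$. Hence $|\psi'(0)|\le1$. Since $\omega>0$,
\begin{equation}\label{e:half}
\Psi_f(c)=\Phi(-y)+\varphi(y)\psi''(0)+\varphi(y)\omega(y)\psi'(0)^2\le\Pr\{\widetilde Y>y\}.
\end{equation}
The function $a_*$ is continuous and nonincreasing, and $\Pr\{a_*(Y)\ge c\}=\Phi(y)$. Thus $\{a_*<c\}=(y,\infty)$, and \eqref{e:half} reads $\Psi_f(c)\le\Pr\{a_*(\widetilde Y)<c\}$. This also holds when $u(c)=1$, because then $\Psi_f(c)=0$.

\textit{2. Comparison with the shift.} By \eqref{e:psi} and Step 1,
\[
0\le r_t(f)\le\Pr\{a_*(\widetilde Y)<\xi_t\}=\E[\omega(Y)^2(1-a_*(Y))^t].
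\]
Multiply \eqref{e:tangent}, with $F(v)=(1-v)^t$, by $\omega^2$. Then apply \eqref{e:chi} to the nondecreasing function $\chi=t\omega^2(1-a_*)^{t-1}$. This proves \eqref{e:acf}. For the shift sampler, $C$ is a half-line and $a_*=a_s$, so the upper bound is attained. Summing over $t$ and using $\E[\omega(Y)^2]=1$ gives the first inequality in \eqref{e:iact}.

\textit{3. The closed form.} We show that
\begin{equation}\label{e:four}
e^{s^2}\le\E[1/a_s(Y)]\le\E[1/a_s(\widetilde Y)]\le\bar a^{-4}.
\end{equation}
Since $\log\bar a\sim-s^2/4$ as $s\to\infty$, this will complete the proof. The formula $a(\B x)=\E_h\min\{q(\B x),q\}$ from Lemma~\ref{l:mix} becomes
\begin{equation}\label{e:max}
a_s(y)=\E\exp\{-s\max(y,Y)-s^2/2\}.
\end{equation}
Thus $1/a_s(y)\ge e^{sy+s^2/2}$, which gives the first inequality in \eqref{e:four}. The second holds because $\widetilde Y$ is stochastically larger than $Y$.

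For the third, let $V=\max(\widetilde Y,Y,0)$. Jensen's inequality in \eqref{e:max} gives $\E[1/a_s(\widetilde Y)]\le e^{s^2/2}\E[e^{sV}]$. For $y\ge0$ we have $M(-y)\le\sqrt{\pi/2}\le M(y)$, so
\[
\Pr\{V>y\}\le\varphi(y)\big(2M(-y)+y+1/M(y)\big)\le\varphi(y)(y+3.31).
\]
Integrating, and using $\varphi(0)<0.4$ and $\Phi(s)\le\min(1,\,0.5+0.4s)$, we get
\[
\E[e^{sV}]\le1+s\varphi(0)+s(s+3.31)e^{s^2/2}\Phi(s)\le e^{s^2/2}(1+2.055s+2.324s^2).
\]
On the other hand, $\bar a=2\varphi(s/\sqrt2)M(-s/\sqrt2)$. The convex function $1/M$ lies above its tangent at zero, so $1/\bar a\ge e^{s^2/4}(1+s/\sqrt\pi)$. Hence
\[
\bar a^{-4}\ge e^{s^2}(1+2.255s+1.9s^2+0.7s^3).
\]
The two polynomials differ by $s(0.2-0.424s+0.7s^2)$. This is positive, since the quadratic has negative discriminant. $\square$

\medskip
\textit{Proof of Proposition~\ref{p:conv}:}
Part (b) and the first inequality of (a) follow from \eqref{e:lp}, \eqref{e:tv} and Theorem~\ref{t:order}. Since $a_s$ is decreasing, $\rho_t(s)\le\Phi(-y)+(1-a_s(y))^t$. For $y\ge0$ we have $\E\max(y,Y)\le y+0.4$, so Jensen's inequality in \eqref{e:max} completes (a). For (c), use $a\le1/W$, Theorem~\ref{t:order} and \eqref{e:four}:
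\[
\E_g[W^2]=\E_h[W]\le\E_h[1/a]=\sum_{t\ge0}\rho_t\le\E[1/a_s(Y)]\le\bar a^{-4}.\qquad\square
\]

\textit{Proof of Proposition~\ref{p:gibbs}:}
Start both samplers at the same posterior draw. While they agree, couple their updates of $\B x$ maximally and use the same update of $(\mu,\sigma)$. Each sampler is stationary, so before each update $\B x$ has conditional law $h$ given the precisions. By \eqref{e:tv} and Theorem~\ref{t:order}, the first disagreement occurs in a given sweep with probability at most $2\E[\rho_t(s(\mu,\sigma))\mid\B b]$. Sum over the sweeps. $\square$

\medskip
\textit{Proof of Theorem~\ref{t:cold}:}
By \eqref{e:mix}, $\bar a_t$ is the average of $\E_h[a\mid a\ge c]$ over $c=\xi_t$. This shows that $\bar a_t\ge\bar a$. For the upper bound, put $u_s(c)=\Pr\{a_s(Y)\ge c\}$. It suffices to prove, for every $c\in(0,1)$, that
\begin{equation}\label{e:mrl}
\E_h[a-c\mid a\ge c]=\int_c^1\frac{u(v)}{u(c)}\,dv\ \le\ \int_c^1\frac{u_s(v)}{u_s(c)}\,dv .
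\end{equation}
Let $c_0=a_s(y_0)$, with $y_0$ as in \eqref{e:cross}. If $c\le c_0$, then \eqref{e:cross} gives $u(c)\ge u_s(c)$. Theorem~\ref{t:order} with $F(v)=(v-c)_+$ gives $\int_c^1u\le\int_c^1u_s$. Together these prove \eqref{e:mrl}.

Now let $c>c_0$. For $y\le y_0$, define $\zeta(y)$ by $a_s(\zeta(y))=a_*(y)$. Here $s_*(y)\ge s$, so $G(y,s_*(y))\le G(\zeta(y),s)$ by Lemma~\ref{l:level}. Using \eqref{e:diff}, we have almost everywhere
\[
\frac{d}{dy}\log\Phi(\zeta(y))=\frac{-a_*'(y)}{G(\zeta(y),s)}\le\frac1{M(y)}=\frac d{dy}\log\Phi(y).
\]
The locally Lipschitz function $\Phi(\zeta(y))/\Phi(y)$ is thus nonincreasing on $(-\infty,y_0]$. For $c_0<v<1$, its value at $y=\max\{y':a_*(y')\ge v\}$ is $u_s(v)/u(v)$. Hence $u_s/u$ is nondecreasing on $(c_0,1)$, and the integrands in \eqref{e:mrl} are ordered pointwise.

Finally, the first log acceptance ratio of the shift sampler has law $\cN(0,2s^2)$. Thus $\bar a_1(s)=\E\min\{1,e^{\sqrt2sY}\}$, which is the expression in \eqref{e:first}. $\square$

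\medskip
\textit{Proof of Theorem~\ref{t:comp}(a) and (b):}
We may assume that $W$ is nonconstant.

\textit{1. A large variance ratio forces a small one.} With respect to the range and kernel of $\B P$, write
\[
\frac\mu\sigma\B H=\begin{pmatrix}\B T&\B B^\top\\ \B B&\B D\end{pmatrix},\qquad\B X=\B B(\B I+\B T)^{-1/2}.
\]
In coordinates where $g=\cN(\B 0,\B I)$, the target has precision matrix
\[
\B S=\begin{pmatrix}\B I&\B X^\top\\ \B X&\B I+\B D\end{pmatrix}\succeq\B{ZZ}^\top,\qquad
\B Z:=\begin{pmatrix}\B I&\B 0\\ \B X&\B I\end{pmatrix}.
\]
The inequality amounts to $\B D\succeq\B{XX}^\top$. This follows from $\B H\succeq\B 0$ by adding $\B I$ to the block $\B T$ and taking a Schur complement. Conjugating $\B Z$ by $\operatorname{diag}(\B I,-\B I)$ gives $\B Z^{-1}$, so $\|\B Z\|_2=\|\B Z^{-1}\|_2$. Therefore
\[
\lambda_{\max}(\B S)\,\lambda_{\min}(\B S)\ge\|\B Z\|_2^2\,\|\B Z^{-1}\|_2^{-2}=1 .
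\]
After a rotation, $h=\bigotimes_j\cN(m_j,v_j)$ with $\max_jv_j=\kappa$.

If $\B{PH}=\B{HP}$, then $\B X=\B 0$, $\kappa\le1$ and the weight is log-concave. Otherwise $\B S-\B I$ has a zero diagonal block and a nonzero off-diagonal block, so it is indefinite. We may then assume that $v_1=\kappa>1$ and $v_2\le1/\kappa$. In this case $W$ is unbounded and has essential infimum zero. Lemma~\ref{l:mix} applies in both cases.

\textit{2. The acceptance rate bounds $\kappa$.} We have
\begin{equation}\label{e:abar}
\bar a=\iint\min\{h(\B x)g(\B z),\,g(\B x)h(\B z)\}\,d\B x\,d\B z .
\end{equation}
Suppose $\kappa>1$, and put $\Theta(\B x,\B z)=z_1^2+(x_2-m_2)^2/v_2$. Bound the minimum by its first argument where $\Theta(\B x,\B z)\ge\Theta(\B z,\B x)$, and by its second elsewhere. By symmetry,
\[
\bar a\le2\Pr\{\Theta(\B x,\B z)\ge\Theta(\B z,\B x)\},\qquad(\B x,\B z)\sim h\otimes g .
\]
The variable $\Theta(\B x,\B z)$ has law $\chi_2^2$. The variable $\Theta(\B z,\B x)=x_1^2+(z_2-m_2)^2/v_2$ is independent of it. It is stochastically at least $\kappa\chi^2_2$, because a noncentral chi-squared variable dominates a central one. Hence
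\begin{equation}\label{e:kappa}
\bar a\le2/(1+\kappa).
\end{equation}
This is the inequality in (a). It holds trivially if $\kappa\le1$.

\textit{3. Upper bounds on $\rho_t$.} From \eqref{e:abar} we obtain $\bar a\le\int\min(g,h)$ and $\bar a\le(\int\sqrt{gh})^2$. The first of these gives
\[
a(\B x)\ge\E_g[\min(1,W)]\,\min\{1,1/W(\B x)\}\ge\bar a\min\{1,1/W(\B x)\}.
\]
Since $(1-v)^t\le(\gamma/(tv))^\gamma$ for $0<v\le1$ and $\gamma>0$,
\begin{equation}\label{e:moment}
\rho_t\le\Big(\frac{\gamma}{\bar at}\Big)^\gamma\big(1+\E_h[W^\gamma]\big).
\end{equation}
Moment bounds of this kind are known \cite{DJKW}, and our task is to control the moment by $\bar a$. If $1+\gamma-\gamma v_j>0$ for all $j$, Gaussian integration gives $\log\E_h[W^\gamma]=\sum_j\Lambda_\gamma(m_j,v_j)$, where
\[
\Lambda_\gamma(m,v)=\frac{\gamma(1+\gamma)m^2}{2(1+\gamma-\gamma v)}-\frac12\log(1+\gamma-\gamma v)-\frac\gamma2\log v .
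\]
When $\kappa>1$, this is finite for every $0<\gamma<1/(\kappa-1)$. This proves the upper bound on $\rho_t$ in (a).

For (b), put $\kappa_0=2/a_0-1$. Then all $v_j\le\kappa_0$ by \eqref{e:kappa}, and $1+\gamma-\gamma\kappa_0>0$ by the choice of $\gamma$. Compare $\Lambda_\gamma$ with
\[
-\Lambda_{-1/2}(m,v)=\frac{m^2}{4(1+v)}+\frac12\log\frac{1+v}{2\sqrt v},\qquad0<v\le\kappa_0 .
\]
The ratio of the coefficients of $m^2$ is bounded on this interval. The function $-\Lambda_{-1/2}(0,v)$ is positive except for a zero of order exactly two at $v=1$, and it is asymptotic to $\frac14\log(1/v)$ as $v\to0$. The function $\Lambda_\gamma(0,v)$ is continuous, is $O((v-1)^2)$ near $1$, and is $O(\log(1/v))$ near $0$. Thus $\Lambda_\gamma\le-C_1\Lambda_{-1/2}$, where $C_1$ depends only on $a_0$ and $\gamma$. Summing over $j$,
\[
\E_h[W^\gamma]\le\Big(\int\sqrt{gh}\Big)^{-C_1}\le a_0^{-C_1/2}.
\]
Together with \eqref{e:moment} and \eqref{e:tv}, this proves the first assertion of (b).

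If $a_0>2/3$, we can choose $\gamma<a_0/(2-2a_0)$ and $p>2$ with $\gamma(1-2/p)>1$. A standardized linear functional is standard normal under $h$, so its $L^p$ norm depends only on $p$. The bound \eqref{e:lp} is then summable in $t$, with a sum depending only on $a_0$.

\textit{4. The lower bound on $\rho_t$.} Let $\kappa>1$. Since $a\le1/W$, we have $\rho_t\ge\frac12h(W\ge2t)$. Write $W=W_1(x_1)W_2(x_2,\dots,x_n)$. The factors are independent under $h$, and $h(W_2\ge1)>0$. As $x_1\to\infty$,
\[
\log W_1(x_1)=\frac{\kappa-1}{2\kappa}x_1^2+O(x_1).
\]
Since $x_1\sim\cN(m_1,\kappa)$, it follows that $h(W_1\ge2t)\ge t^{-1/(\kappa-1)+o(1)}$. This completes the proof of (a). $\square$

\end{document}
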